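# THE PRICE OF STABILIZING LEPSKI'S METHOD FOR VECTOR-VALUED TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether Lepski's method can be made Lipschitz in its input when the target is a vector. The input is a chain of $n$ confidence balls with decreasing radii and unknown increasing bias bounds. On the real line, the recently proposed OACIS rule has oracle ratio 2 and Lipschitz constant 2 for every $n$. A bounded oracle ratio is attainable in every normed space, but we show that it cannot be combined with a bounded Lipschitz constant, even in Hilbert space. For any fixed oracle ratio of at least 4, the optimal Lipschitz constant over all norms is $\Theta(2^{\log^* n})$, where $\log^*$ is the iterated logarithm. In $d$-dimensional Euclidean space, it is of order $\min\{\sqrt d,\,2^{(1-o(1))\log^* n}\}$. The lower bounds cover arbitrary aggregation rules, and the dimension-free upper bound is attained by an explicit convex combination of the candidates.

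## 1 INTRODUCTION

Lepski's method tunes an estimator without validation data. It compares candidates whose uncertainties are known and whose bias bounds are known only to be ordered, and it returns one whose error is within a constant factor of the best bias-plus-uncertainty bound. Its output jumps, however, when a comparison crosses a threshold. This matters because the uncertainties are usually estimated.

Anonymous (2027) removed the jumps for scalar targets. Their rule, *Optimal Aggregation of Confidence Intervals* (OACIS), minimizes the worst-case oracle ratio. On a chain of any length, its ratio is at most 2 and it is 2-Lipschitz in the centers and radii jointly. Their guarantees for estimated radii rest on this stability.

The classical oracle inequality uses only the triangle inequality, so it applies equally to vectors and functions. *Does the stable version have the same generality?* There are reasons to expect so. Coordinatewise OACIS handles the supremum norm, and if the radii never change, a simple average handles every norm (Remark 4.1).

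We show that the answer is no, and we determine the size of the failure. Our contributions are:

- a rule with oracle ratio 4 and Lipschitz constant $O(2^{\log^* n})$ in every normed space, with an extension to hyperparameter grids;
- a norm for which this order is optimal, whatever constant ratio is allowed; and
- upper and lower bounds in Euclidean space of every dimension that differ by at most a factor $O(2^{\log^*\log^* n})$ at any fixed ratio of at least 4.

The function $2^{\log^* n}$ grows extremely slowly. The upper bound therefore says that stability barely depends on the number of candidates, while the lower bounds rule out a universal constant. We have not optimized numerical constants.

**Paper organization.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the results, Section 5 describes the rule, and Section 6 lists what remains open. Sections A to D contain the full proofs.

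## 2 Related Work

**Lepski-type selection and aggregation.** The method of Lepskii (1991) has been formulated for general metric spaces (Mathé, 2006; Bauer & Munk, 2007) and for black-box off-policy estimators (Su et al., 2020; Tucker & Lee, 2021). These are selection rules and are discontinuous. Anonymous (2027) proved Lipschitz stability for intervals and left higher-dimensional uncertainty sets to future work. We use their model and perturbation norm. We know of no earlier study of the optimal stability for vector targets.

**Stable and private selection.** Sampling a near-maximizer of $n$ unstructured scores requires a Lipschitz constant of order $\log n$ in total variation (Epasto et al., 2020). For unimodal scores, iterated logarithms are familiar from differential privacy. Beimel et al. (2013) introduced a recursion from $n$ to $\log n$, and Bun et al. (2015) proved a lower bound using hidden random strings. Cohen et al. (2023) showed that private quasi-concave optimization has error $\widetilde\Theta(2^{\log^* n})$. Our Lemmas 4.1 and 4.2 adapt these constructions, including the doubling at each level.

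Those lower bounds concern algorithms that output an index. An aggregation rule may output any vector, and OACIS shows that this freedom can remove all dependence on $n$. Our main task is to show that it does not do so in high dimension.

**Lipschitz extension.** Our Euclidean lower bound uses the obstruction of Johnson & Lindenstrauss (1984), namely that $d$-dimensional Euclidean space is badly complemented in $\ell_\infty$. It also uses the layering argument by which trees have Nagata dimension at most one (see Lang & Schlichenmaier, 2005). We connect these ideas to ordered confidence balls through a random tree of inputs.

## 3 Problem setup

Let $X\ne\{0\}$ be a real normed space, let $\theta^\star\in X$ be the target, and let $n\ge2$. Candidate $v\in[n]$ reports a center $m_v\in X$ and a radius $u_v\ge0$. The input is $\mathcal I=(m,u)$.

**Assumption I: Coverage with ordered bias bounds.** There are unknown numbers $0\le b_1\le\dots\le b_n$ such that
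$$\|m_v-\theta^\star\|\le u_v+b_v,\qquad v\in[n].\tag{1}$$
Equivalently, the $v$th ball contains a surrogate parameter within $b_v$ of $\theta^\star$. We call such a pair $(\theta^\star,b)$ *compatible* with $\mathcal I$. Its oracle error is $R^\star:=\min_v(u_v+b_v)$.

**Assumption II: Monotone radii.** As in the classical method, $u_1\ge\dots\ge u_n$. Remark 4.2 explains what happens without this assumption.

**Objective: Minimax stability.** Perturbations are measured in the block norm
$$\|(\Delta m,\Delta u)\|_{\rm blk}:=\max_v\|\Delta m_v\|+\|\Delta u_+\|_\infty+\|\Delta u_-\|_\infty,$$
where $\Delta u_\pm$ are the positive and negative parts of $\Delta u$.

**Definition 3.1 (Inefficiency).** *A rule $A$ maps inputs with monotone radii to $X$. It has inefficiency at most $\alpha$ if $\|A(\mathcal I)-\theta^\star\|\le\alpha R^\star$ for every input and every compatible pair. It is exact if $A(\mathcal I)=\theta^\star$ whenever $R^\star=0$.*

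**Definition 3.2 (Minimax stability).** *$L^\star(X,n,\alpha)$ is the infimum of the Lipschitz constants, with respect to $\|\cdot\|_{\rm blk}$, of rules with inefficiency at most $\alpha$.*

Inputs with equal centers and zero radii show that every exact rule has Lipschitz constant at least 1. The results of Anonymous (2027) give $L^\star(\mathbb R,n,2)\le2$.

We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most 1, and set
$$\tau:=\log^*n .$$
The space $\mathbb R^d$ carries the Euclidean norm $|\cdot|$. The function $\operatorname{clip}$ truncates to $[0,1]$, and $c>0$ denotes a universal constant.

## 4 Minimax analysis

### 4.1 Upper bounds

A *distribution function on $[n]$* is a nondecreasing $f:\{0,\dots,n\}\to[0,1]$ with $f(0)=0$ and $f(n)=1$. An index $v\in[n]$ is *interior* for $f$ if $f(v)>0$ and $f(v-1)<1$.

**Lemma 4.1 (Stable sampling).** *Each distribution function $f$ on $[n]$ can be assigned a probability vector $\mu(f)$, supported on its interior indices, so that*
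$$\|\mu(f)-\mu(f')\|_1\le330\cdot2^\tau\,\|f-f'\|_\infty .$$

The proof is in Section A.1.

**Theorem 4.1 (Stable aggregation).** *For every normed space $X$ and every $d\ge1$,*
$$L^\star(X,n,4)\le5300\cdot2^{\tau},\qquad L^\star(\mathbb R^d,n,4)\le140\sqrt d .$$

*Proof sketch.* We locate the level $r$ at which the radii balance the observed disagreement between the balls. Every index at which the radii cross $[r,3r/2]$ has error at most $4R^\star$, and the corresponding centers are $O(r)$ apart. Lemma 4.1 gives weights on these indices that change at rate $O(2^\tau/r)$. The second bound uses the Steiner point of an intersection of balls. See Sections A.2 and A.3. □

*Remark 4.1 (Fixed radii).* If only the centers are perturbed, inefficiency 4 and Lipschitz constant 35 are attainable in every normed space (Section A.2). The lower bounds below therefore depend on perturbing the radii as well.

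*Remark 4.2 (Nonmonotone radii).* For accuracy alone, Assumption II is harmless, since dominated candidates can be deleted. For stability it is essential. Let $S$ be an $n$-point subset of a metric space $(M,d_M)$ and let $F:S\to\ell_2$ be 1-Lipschitz. Apply an exact $L$-Lipschitz rule for unrestricted radii to $m_v=F(v)$ and $u_v=d_M(z,v)$. As a function of $z\in M$, its output is a $2L$-Lipschitz extension of $F$. For some $S$, $M$ and $F$, every extension has Lipschitz constant $\Omega(\sqrt{\log n/\log\log n})$ (Johnson & Lindenstrauss, 1984; see Naor & Rabani, 2017, Eq. (14)). The same lower bound therefore holds for $L$.

### 4.2 Lower bounds

A *profile of height $k$* is a nondecreasing surjection $p:[n]\to\{0,\dots,k\}$. An index $v$ is *active* for $p$ if $0<p(v)<k$. The next lemma produces two nearby random profiles and a random coloring of the indices. Conditionally on either profile, each active index almost certainly has that profile's color.

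**Lemma 4.2 (Hard profiles).** *Let $0<\delta\le1$, suppose that $j:=\tau-\log^*(1/\delta)-5\ge0$, and put $k:=2^j+2$. There is a finite probability space $\Omega$ carrying profiles $p_0,p_1$ of height $k$ and a coloring $\varphi:[n]\to\{0,1\}$ such that $\|p_0-p_1\|_\infty\le2$ and, for $s\in\{0,1\}$ and $v\in[n]$,*
$$\Pr\{\varphi(v)\ne s\mid p_s\}\le\delta\quad\text{whenever $v$ is active for $p_s$.}\tag{2}$$

The proof is in Section B.

**Theorem 4.2 (Sharp bound over all norms).** *For every $n\ge2$ and $\alpha\ge1$, some finite-dimensional normed space $X$ satisfies $L^\star(X,n,\alpha)\ge c\,2^{\tau-\log^*\alpha}/\alpha$. Consequently, for each fixed $\alpha\ge4$,*
$$\sup_XL^\star(X,n,\alpha)=\Theta\big(2^{\log^*n}\big).$$

*Proof sketch.* The centers are functions on $\Omega$ that record the coloring, and the norm penalizes conditional means given a profile. By (2), an accurate rule has positive conditional mean on one side and negative conditional mean on the other. Its output must then move by at least 1 between two inputs at distance $O(\alpha/k)$. See Section C. □

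That norm is tailored to the hard instance. Our main lower bound shows that the Euclidean norm is almost as hard.

**Theorem 4.3 (Euclidean lower bound).** *For all $d\ge1$, $n\ge2$ and $\alpha\ge1$,*
$$L^\star(\mathbb R^d,n,\alpha)\ge c\,\min\Big\{\sqrt d,\ \frac{2^{\tau-\log^*\tau}}{\alpha}\Big\}.$$
*Consequently, $L^\star(\ell_2,n,\alpha)=2^{(1-o(1))\log^*n}$ for each fixed $\alpha\ge4$.*

*Proof sketch.* We place hard profiles on the nodes of a regular tree and assign each node a cube in $\ell_\infty^N$. By (2), the nodes at which a given candidate is active form finite subtrees. On a finite tree, that candidate's center can be defined consistently across cubes with a bounded Lipschitz constant. Applying an $L$-Lipschitz rule and averaging then gives $O(L)$-Lipschitz maps on the cubes that agree to within $O(\alpha L/k)$ on every overlap. The divergence theorem shows that $L/\sqrt d$ and $\alpha L/k$ cannot both be small. See Section D. □

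Giving up the oracle inequality does not remove the obstruction.

**Corollary 4.1 (Exact rules).** *Every exact $L$-Lipschitz rule has inefficiency at most $2L$. In $\ell_2$, it therefore satisfies $L\ge c\,2^{(\tau-\log^*\tau)/2}$.*

*Proof.* Let $o$ attain $R^\star$ and put $u'_v:=(u_v-u_o)_+$. For $v\le o$, (1) gives $\|m_v-\theta^\star\|\le u_v'+R^\star$. Move each of these centers by at most $R^\star$ so that it lies within $u'_v$ of $\theta^\star$. The new input is within $2R^\star$ of the old one and is compatible with $\theta^\star$ at oracle error zero. Its output is thus $\theta^\star$, which proves the first claim. For the second, restrict the rule to a subspace of large finite dimension, project its output, and apply Theorem 4.3 with $\alpha=2L$. □

### 4.3 Grids

Now index the candidates by $[n]^D$ with the product order, with $b$ nondecreasing and $u$ nonincreasing. Following Anonymous (2027), call $u$ *$\kappa$-subadditive* if $u_{v\wedge w}\le\kappa(u_v+u_w)$ for all $v,w$, where $\wedge$ is the coordinatewise minimum.

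**Proposition 4.1 (Stability on grids).** *Fix $D\ge1$ and $\kappa\ge1$. In every normed space, some rule on such inputs with $\kappa$-subadditive radii has inefficiency $O_{\kappa,D}(1)$ and Lipschitz constant $O_{\kappa,D}(2^\tau)$.*

The proof is in Section A.4. Theorems 4.2 and 4.3 also hold on grids, because radii that depend only on the first coordinate are 1-subadditive.

## 5 Algorithms

**Algorithm 5.1 (The sampler $\mu$).** If $n\le2$, return $\mu(f)_v=f(v)-f(v-1)$. Otherwise, take $\epsilon\in(0,1/4)$ as specified in Section A.1 and put $n^\sharp:=\lfloor\log_2n\rfloor+1$.

1. For $v\in[n]$, compute $g(v):=\min\{f(v),1-f(v-1)\}$.
2. For $0\le j\le n^\sharp$, let $G(j)$ be the maximum of $g$ over the multiples of $2^j$ in $[n]$, with $\max\emptyset=0$. Set
$$f^\sharp(j):=\operatorname{clip}\frac{1/2-\epsilon-G(j)}{1/2-2\epsilon}.$$
3. For each $j$ interior for $f^\sharp$, give each multiple $v\in[n]$ of $2^{j-1}$ the weight
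$$w_j(v):=\Big[\min\Big\{g(v),\ \max_{|v'-v|<2^{j-1}}g(v')-\tfrac12+\epsilon\Big\}\Big]_+ .$$
Give all other indices weight zero, and put $\nu_j:=w_j/\|w_j\|_1$.
4. Compute $\mu(f^\sharp)$ recursively and return $\sum_j\mu(f^\sharp)_j\,\nu_j$.

**Algorithm 5.2 (Stable aggregation).**

1. Compute
$$\beta_v:=\max_{w,w'\le v}\big(\|m_w-m_{w'}\|-u_w-u_{w'}\big),\qquad r:=\min_v\max\{u_v,\beta_v\}.$$
2. For $v\in[n]$, set $f(v):=\operatorname{clip}(3-2u_v/r)$ if $r>0$, and $f(v):=\mathbf 1\{u_v=0\}$ if $r=0$. Set $f(0):=0$. Since $u_n\le r$, this is a distribution function.
3. Return $A(\mathcal I):=\sum_v\mu(f)_v\,m_v$.

The rule uses $O(n^2)$ distance evaluations and arithmetic operations, followed by one convex combination.

## 6 Conclusion

A constant oracle ratio is available in every normed space, but making it stable costs a Lipschitz constant of order $2^{\log^*n}$ in the worst case, and almost as much in Hilbert space. We have not closed the factor $2^{\log^*\log^*n}$ between the Euclidean bounds. The exact dependence on $\alpha$, including the range $\alpha<4$, also remains open.

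## A PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Lemma 4.1

We first check that Algorithm 5.1 is well defined. The function $g$ is the minimum of a nondecreasing and a nonincreasing function, so its superlevel sets are intervals. The first index $\bar v$ with $f(\bar v)\ge1/2$ has $g(\bar v)\ge1/2$. Thus $G$ is nonincreasing with $G(0)\ge1/2$ and $G(n^\sharp)=0$, and $f^\sharp$ is a distribution function on $[n^\sharp]$.

If $j$ is interior for $f^\sharp$, then $G(j)<1/2-\epsilon$ and $G(j-1)>\epsilon$. This has two consequences.

*At most three weights $w_j(v)$ are nonzero.* The interval $\{g>1/2-\epsilon\}$ contains no multiple of $2^j$, so it lies strictly between two consecutive ones. At most three multiples of $2^{j-1}$ are at distance less than $2^{j-1}$ from it.

*The total weight is at least $\epsilon$.* Some multiple $v_1$ of $2^{j-1}$ has $g(v_1)>\epsilon$. Among the multiples between $v_1$ and $\bar v$ inclusive, let $v$ be the nearest to $\bar v$. Then $g(v)\ge\epsilon$ and $|v-\bar v|<2^{j-1}$, so $w_j(v)\ge\epsilon$.

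Hence $\nu_j$ is a probability vector supported on $\{g>0\}$, which is the set of interior indices of $f$.

Now let $\Delta:=\|f-f'\|_\infty$, and use primes for quantities built from $f'$. Each value of $g$, $G$ and $w_j$ changes by at most $\Delta$. Therefore $\|f^\sharp-f'^\sharp\|_\infty\le2\Delta/(1-4\epsilon)$. If $j$ is interior for both $f^\sharp$ and $f'^\sharp$, then
$$\|\nu_j-\nu_j'\|_1\le2\|w_j-w'_j\|_1/\|w_j\|_1\le12\Delta/\epsilon .$$
Separating the common part of the two mixing distributions gives
$$\|\mu(f)-\mu(f')\|_1\le\|\mu(f^\sharp)-\mu(f'^\sharp)\|_1+12\Delta/\epsilon .$$

Let $\lambda_n$ denote the Lipschitz bound obtained for size $n$, starting from $\lambda_1=\lambda_2=2$. With $4\epsilon:=\sqrt{48}/(\sqrt{48}+\sqrt{2\lambda_{n^\sharp}})$, we obtain
$$\lambda_n=\frac{2\lambda_{n^\sharp}}{1-4\epsilon}+\frac{12}\epsilon=\Big(\sqrt{2\lambda_{n^\sharp}}+\sqrt{48}\Big)^2 .$$

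The recursion has depth at most $i$ when $n\le N_i$, where $N_0=2$ and $N_{i+1}=2^{N_i}-1$. By induction, $N_i$ exceeds the tower of $i$ twos, so the depth is at most $\tau$. Summing the geometric series gives
$$\lambda_n\le2^\tau\Big(\sqrt2+\frac{\sqrt{48}}{\sqrt2-1}\Big)^2\le330\cdot2^\tau.\qquad\square$$

### A.2 Proof of the first bound in Theorem 4.1 and of Remark 4.1

Consider Algorithm 5.2. Let $v_0$ attain the minimum defining $r$, and let $v$ be interior for $f$. Then $u_v\le3r/2$, and $u_w>r$ for all $w<v$. Since $u_{v_0}\le r$, we have $v\le v_0$. Since $\beta_{v_0}\le r$, it follows that
$$\|m_v-m_w\|\le u_v+u_w+r,\qquad w\le v.\tag{3}$$

**Inefficiency.** Let $o$ attain $R^\star$. By (1), $\beta_o\le2b_o$, so $r\le\max\{u_o,2b_o\}$. If $v\le o$, then
$$\|m_v-\theta^\star\|\le3r/2+b_o\le4R^\star .$$
If $v>o$, then $u_v\le u_o$ and $r<u_o$, so (3) gives
$$\|m_v-\theta^\star\|\le3u_o+(u_o+b_o)\le4R^\star .$$
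The bound passes to convex combinations.

**Stability.** Let $\Delta:=\|\mathcal I-\mathcal I'\|_{\rm blk}$ and $r_-:=\min\{r,r'\}$. The definition of $r$ gives $|r-r'|\le2\Delta$. Let $v$ and $v'$ be interior for $f$ and $f'$, respectively. If $v'\le v$, then (3) and $u_{v'}\le3r'/2+\Delta$ yield
$$\|m_v-m'_{v'}\|\le4\max\{r,r'\}+2\Delta\le4r_-+10\Delta .$$
By symmetry, the same bound holds if $v'>v$. If $v=v'$, the left side is at most $\Delta$.

Couple $V\sim\mu(f)$ and $V'\sim\mu(f')$ so that $\Pr\{V\ne V'\}=\frac12\|\mu(f)-\mu(f')\|_1$. Then
$$\|A(\mathcal I)-A(\mathcal I')\|\le11\Delta+4r_-\Pr\{V\ne V'\}.\tag{4}$$
This suffices when $r_-=0$. Otherwise, on $r\ge r_-$, the function $\operatorname{clip}(3-2u/r)$ is $(2/r_-)$-Lipschitz in $u$ and $(3/r_-)$-Lipschitz in $r$. Hence $\|f-f'\|_\infty\le8\Delta/r_-$, and (4) is at most $(11+16\lambda_n)\Delta\le5300\cdot2^\tau\Delta$.

**Fixed radii.** Instead of using $\mu$, let $V$ be the first index with $u_V\le T$, where $T$ is uniform on $[r,3r/2]$, and output $\mathbb E\,m_V$. This index is almost surely interior, so the inefficiency bound and (4) still apply. If $u=u'$ and $r_->0$, the thresholds can be coupled to differ with probability at most $3|r-r'|/\max\{r,r'\}\le6\Delta/r_-$. Then (4) is at most $35\Delta$. □

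### A.3 Proof of the second bound in Theorem 4.1

We use two classical facts.

- Finitely many pairwise intersecting Euclidean balls have a common point after their radii are multiplied by $\sqrt2$ (Grünbaum, 1960).
- The Steiner point of a nonempty compact convex subset of $\mathbb R^d$ belongs to the set and is $\sqrt d$-Lipschitz in the Hausdorff distance (see Przesławski & Yost, 1989).

Define the statistic
$$s_v:=\max\Big\{u_v,\ \max_{w\le v}\big(|m_v-m_w|-u_w\big)\Big\},$$
which is of the type used by Goldenshluger & Lepski (2011). The closed balls $B(m_v,s_v)$ intersect pairwise, so $C:=\bigcap_vB(m_v,3s_v/2)$ is nonempty. The rule returns the Steiner point of $C$. Since $s_v\le u_v+2b_v$, its error is at most $\min_v(3s_v/2+u_v+b_v)\le4R^\star$.

Let $\mathcal I'$ be at distance $\Delta>0$ from $\mathcal I$. Then $|s_v-s_v'|\le2\Delta$, so each $x\in C$ satisfies $|x-m_v'|\le3s_v'/2+4\Delta$. Choose $y$ with $|y-m'_v|\le\sqrt2s'_v$ for all $v$, and put
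$$\gamma:=\tfrac32-\sqrt2,\qquad s:=\min_vs'_v,\qquad t:=\frac{4\Delta}{4\Delta+\gamma s}.$$
The point $(1-t)x+ty$ belongs to $C'$, because $(1-t)4\Delta\le t\gamma s'_v$ for every $v$. Its distance from $x$ is at most $t(3s+4\Delta)\le12\Delta/\gamma\le140\Delta$. By symmetry, $C$ and $C'$ are within Hausdorff distance $140\Delta$. □

### A.4 Proof of Proposition 4.1

Implicit constants here depend on $\kappa$ and $D$. Define $\beta$, $r$ and $v_0$ as before, using the product order $\preceq$. Again $r\le2R^\star$.

Let $u^{(j)}_i$ be the radius at the grid point whose $j$th coordinate is $i$ and whose other coordinates equal $n$. Form $f^{(j)}$ from $u^{(j)}$ and $r$ as in Algorithm 5.2. Draw $V_j\sim\mu(f^{(j)})$ independently for $j\in[D]$, and output $\mathbb E\,m_V$.

The point $V$ is a meet of $D$ points of radius at most $3r/2$, so $u_V=O(r)$. Also $u^{(j)}_{(v_0)_j}\le u_{v_0}\le r$ for each $j$, so $V\preceq v_0$. Thus (3) holds for $v=V$ and all $w\preceq V$. With $o$ attaining $R^\star$ and $w=V\wedge o$,
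$$\|m_V-\theta^\star\|\le u_V+2u_w+r+b_o=O(R^\star).$$

For two inputs, comparison through $V\wedge V'$ gives $\|m_V-m'_{V'}\|=O(r_-+\Delta)$. When $r_->0$, coordinatewise coupling gives $\Pr\{V\ne V'\}\le4D\lambda_n\Delta/r_-$. The Lipschitz bound follows as in (4). □

## B PROOF OF LEMMA 4.2

**Base case.** For six indices and height 3, take
$$p_0=(0,1,2,3,3,3),\qquad p_1=(0,0,0,1,2,3),\qquad\varphi=(0,0,0,1,1,1).$$
Then (2) holds with error zero.

**Doubling step.** Suppose $(p_0,p_1,\varphi)$ has $M$ indices, height $k\ge3$ and error $\delta_0$ in (2). Fix an integer $B\ge3$. The new indices are the strings in $[B]^M$, ordered lexicographically. Draw $x$ uniformly from $\{2,\dots,B-1\}^M$, independently of $(p_0,p_1,\varphi)$.

Let $J(v)$ be the first position at which $v$ differs from $x$, with $J(x):=M$. Writing $\bar p_s:=\min\{p_s,k-1\}$, define
$$p_s'(v):=\begin{cases}\bar p_s(J(v)),&v\le x,\\ 2k-2-\bar p_s(J(v)),&v>x,\end{cases}\qquad\varphi'(v):=\varphi(J(v)).$$

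The function $J$ is nondecreasing up to $x$ and nonincreasing afterwards, so $p_s'$ is nondecreasing. Replacing one digit of $x$ by $1$ or $B$ shows that $p'_s$ takes every value in $\{0,\dots,2k-2\}$. Also $\|p_0'-p_1'\|_\infty\le\|p_0-p_1\|_\infty\le2$.

To check (2), fix $s$ and $v$. Let $t$ be the first position with $p_s(t)=k-1$, and let $\mathcal G$ be generated by $p_s$ and $(x_1,\dots,x_{t-1})$. Both $p_s'$ and $\bar J:=\min\{J(v),t\}$ are $\mathcal G$-measurable. Given $\mathcal G$, the coloring $\varphi$ has the same law as given $p_s$, and $x_t$ is uniform.

The event $J(v)\ne\bar J$ requires $x_t=v_t$, so its conditional probability is at most $1/(B-2)$. If $v$ is active for $p_s'$, then $0<p_s(\bar J)\le k-1$, so $\bar J$ is active for $p_s$. In that case,
$$\Pr\{\varphi'(v)\ne s\mid\mathcal G\}\le\delta_0+\frac1{B-2}.$$
The tower property gives the same bound conditionally on $p'_s$.

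**Size.** Put $R:=\lceil1/\delta\rceil$, and apply the step with $B_i:=2+2^{i+1}R$ for $i=0,\dots,j-1$. The height becomes $2^j+2$, and the total error is at most $1/R\le\delta$.

The numbers of indices satisfy $M_0=6$ and $M_{i+1}=B_i^{M_i}$. Let $q_i:=RM_i$. Since $M_i\ge6\cdot2^i$, we have $B_i\le q_i$. Hence $q_{i+1}\le q_i^{q_i+1}\le2^{q_i^2}$, and so $q_{i+1}^3\le2^{q_i^3}$. It follows that
$$\log^*M_j\le j+\log^*\big((6R)^3\big)\le j+\log^*(1/\delta)+4<\tau .$$
Thus $M_j<n$. Append $n-M_j$ indices at which both profiles equal their height, colored arbitrarily. □

## C PROOF OF THEOREM 4.2

Put $K:=8\alpha$ and apply Lemma 4.2 with $\delta:=1/(4K)$, so that $j=\tau-\log^*\alpha-O(1)$. If $j<0$ or $k<16K$, the claim follows from $L^\star\ge1$. Assume therefore that $k\ge16K$, and discard outcomes of probability zero.

**The space.** Form a bipartite graph whose nodes on side $s$ are the possible values of $p_s$. Each $\omega\in\Omega$ gives an edge between $p_0(\omega)$ and $p_1(\omega)$. For a node $q$ on side $s$, write $\mathbb E_q:=\mathbb E[\,\cdot\mid p_s=q]$ and $\sigma_q:=(-1)^s$. Let $X:=\mathbb R^\Omega$ with the norm
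$$\|x\|:=\max\Big\{\|x\|_\infty,\ K\max_q|\mathbb E_qx|\Big\}\le K\|x\|_\infty .$$

**The inputs.** Let $\psi(p,q):=(1-8\operatorname{dist}(p,q)/k)_+$, where $\operatorname{dist}$ is the graph distance. To each node $p$, assign the input $\mathcal I_p$ given by
$$m_v(\omega):=(-1)^{\varphi_\omega(v)}\,\psi(p,p_0(\omega)),\qquad u_v:=8K\big(1-3p(v)/k\big)_+ .$$
Between adjacent nodes, each center moves by at most $8K/k$ and each radius by at most $48K/k$. Adjacent inputs are therefore within $104K/k$ in the block norm.

**The oracle error.** Call $v$ *central* if $k/4\le p(v)\le3k/4$. If $\psi(p,q)>0$, then $\|p-q\|_\infty<k/4$, so every central index is active for $q$. Moreover, under $\mathbb E_q$, the node $p_0(\omega)$ equals or is adjacent to $q$. By (2), every central $v$ and every node $q$ therefore satisfy
$$|\mathbb E_qm_v-\sigma_q\psi(p,q)|\le2\delta+8/k\le1/K.\tag{5}$$
Hence the centers of any two central indices are within distance 2. Any two centers are within distance $2K$.

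Choose $o$ with $k/3\le p(o)\le2k/3$, so that $u_o=0$, and put $\theta^\star:=m_o$. Every $v\le o$ is central or has $u_v\ge2K$. Thus $\theta^\star$ is compatible with $b_v=2$ for $v\le o$ and $b_v=2K$ afterwards, which gives $R^\star\le2$.

**The lower bound.** Let $A$ be $L$-Lipschitz with inefficiency at most $\alpha$. Then $K|\mathbb E_p(A(\mathcal I_p)-m_o)|\le2\alpha$. Using (5) with $q=p$,
$$\sigma_p\,\mathbb E_pA(\mathcal I_p)\ge1-1/K-1/4\ge1/2 .$$
Averaging over the nodes on each side gives
$$\mathbb E\big[A(\mathcal I_{p_0(\omega)})(\omega)-A(\mathcal I_{p_1(\omega)})(\omega)\big]\ge1 .$$
The integrand is at most $104KL/k$, so $L\ge k/(832\alpha)$. The last assertion of the theorem follows from Theorem 4.1. □

## D PROOF OF THEOREM 4.3

Restricting a rule to a subspace and projecting its output orthogonally increases neither its inefficiency nor its Lipschitz constant. We may therefore assume $d\le4^\tau$. Since $L^\star\ge1$, we may also assume $\alpha\le2^\tau$.

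Put $K:=32\alpha$. Let $y_1,\dots,y_N$ be a maximal 1-separated subset of the ball $B(0,K)\subset\mathbb R^d$. Comparing volumes shows that $N\le(3K)^d$ and that any ball of radius 2 contains at most $5^d$ of these points. Define
$$\Phi(t):=(|t-y_l|)_{l\in[N]},\qquad U_i:=\{z\in\mathbb R^N:\|z-\Phi(y_i)\|_\infty\le3\}.$$
We give $\mathbb R^N$ the supremum norm. Then $\Phi$ is 1-Lipschitz, and $\|\Phi(y_i)-\Phi(y_{i'})\|_\infty=|y_i-y_{i'}|$.

### D.1 Auxiliary lemmas

The first lemma says that maps on the cubes $U_i$ cannot be accurate, stable and nearly consistent on all overlaps. The second says that this is possible when consistency is required only along a tree.

**Lemma D.1 (Obstruction to consistency).** *Let $g_i:U_i\to\mathbb R^d$, $i\in[N]$, be $\Lambda$-Lipschitz maps with $|g_i-y_i|\le14\alpha$. Suppose that $|g_i-g_{i'}|\le\epsilon$ on $U_i\cap U_{i'}$ for all $i,i'$. Then*
$$\Lambda\sqrt{\pi/(2d)}+10\epsilon\ge1/2 .$$

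*Proof.* A smooth $\Lambda$-Lipschitz map $g$ satisfies $\sum_l|\langle\partial_lg,\xi\rangle|\le\Lambda|\xi|$ for all $\xi\in\mathbb R^d$. Averaging over a standard Gaussian $\xi$ gives $\sum_l|\partial_lg|\le\Lambda\sqrt{\pi d/2}$. Therefore, almost everywhere,
$$\operatorname{div}(g\circ\Phi)=\sum_l\langle\partial_lg,\nabla\Phi_l\rangle\le\Lambda\sqrt{\pi d/2}.\tag{6}$$
The cube $U_i$ contains the 1-neighborhood of $\Phi(B(y_i,2))$. Mollifying $g_i$ and passing to the uniform limit proves (6) for $g_i$ in the sense of distributions on the interior of $B(y_i,2)$. Since $g_i\circ\Phi$ is Lipschitz, (6) holds almost everywhere there.

On $B(0,K)$, put
$$\psi_i(t):=(2-|t-y_i|)_+,\qquad S:=\sum_i\psi_i^d\ge1,\qquad w_i:=\psi_i^d/S .$$
By Hölder's inequality, almost everywhere,
$$\sum_i|\nabla w_i|\le\frac{2d}{S}\sum_{i:\psi_i>0}\psi_i^{d-1}\le2d\,(5^d)^{1/d}S^{-1/d}\le10d .$$

The vector field $F:=\sum_iw_i\,(g_i\circ\Phi)$ is Lipschitz. Since $\sum_i\nabla w_i=0$ and the terms present at a point differ by at most $\epsilon$,
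$$\operatorname{div}F\le\Lambda\sqrt{\pi d/2}+10d\epsilon\quad\text{almost everywhere.}$$

On the other hand, $|F(t)-t|\le14\alpha+2\le K/2$. The outward component of $F$ on the sphere $|t|=K$ is thus at least $K/2$. By the divergence theorem, the mean of $\operatorname{div}F$ over the ball is at least $d/2$. □

**Lemma D.2 (Consistency on a tree).** *Let each node $x$ of a finite rooted tree carry an index in $[N]$, with corresponding point $y_x$ and cube $U_x$. There are 28-Lipschitz maps $h_x:U_x\to\mathbb R^d$ such that $|h_x-y_x|\le14$, and $h_x=h_{x'}$ on $U_x\cap U_{x'}$ whenever $x$ and $x'$ are adjacent.*

*Proof.* Set $\rho_x:=0$ on $\mathbb R^N$ when $x$ is the root. For a node $x$ with parent $x'$, set
$$\rho_x(z):=\min_{z'\in U_{x'}}\{\rho_{x'}(z')+\|z-z'\|_\infty\}.$$
Each $\rho_x$ is nonnegative and 1-Lipschitz, and $\rho_x=\rho_{x'}$ on $U_{x'}$.

For an integer $a\ge0$, let $x[a]$ be the first node $w$ on the path from the root to $x$ with $\max_{U_w}\rho_w>a-1$, if there is one. Define
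$$h_x(z):=\sum_{a\ge0}\big(1-|\rho_x(z)-a|\big)_+\,y_{x[a]},\qquad z\in U_x .$$
The coefficients sum to one. If the coefficient of $a$ is positive, then $\rho_x(z)>a-1$, so $x[a]$ exists. If also $z\in U_{x'}$, then $x'[a]$ exists and equals $x[a]$. This proves consistency.

Suppose the coefficient of $a$ is positive at $z$, and write $w=x[a]$. Unwinding the recursion gives a point $z'\in U_w$ with
$$\rho_x(z)\ge\rho_w(z')+\|z-z'\|_\infty .$$
We have $\rho_x(z)<a+1$, and $\rho_w(z')>a-7$ because $U_w$ has diameter 6. Hence $\|z-z'\|_\infty<8$, and $|y_x-y_w|\le3+8+3=14$. This proves accuracy.

Finally, the coefficient vector is 2-Lipschitz in $\ell_1$ as a function of $z$, and it multiplies vectors $y_{x[a]}-y_x$ of length at most 14. Thus $h_x$ is 28-Lipschitz. □

### D.2 Completion of the proof

Let $A$ be $L$-Lipschitz with inefficiency at most $\alpha$. Apply Lemma 4.2 with $\delta:=1/(16N^2)$. Our bounds on $d$ and $\alpha$ give $\log^*(1/\delta)\le\log^*\tau+O(1)$. If $j<0$, the theorem follows from $L\ge1$. Otherwise,
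$$k\ge c\,2^{\tau-\log^*\tau}.\tag{7}$$

**A random tree of profiles.** Let $\mathcal T$ be the universal cover of the complete bipartite graph $K_{N,N}$. Each node has a *type* $(s,i)\in\{0,1\}\times[N]$ and exactly one neighbor of each type $(1-s,i')$. We call $s$ its side and write $y_x:=y_i$ and $U_x:=U_i$. Type-preserving automorphisms act transitively on the nodes of each type.

We assign a profile $p_x$ to every node and an outcome $\omega_e\in\Omega$ to every edge. Start at any node, say on side $s$, and draw its profile from the law of $p_s$. Then proceed outwards. For each new edge leaving a node $x$ on side $s$, independently draw $\omega_e$ conditionally on $p_s=p_x$, and give the other endpoint the profile $p_{1-s}(\omega_e)$.

A consistent configuration on a finite subtree has probability
$$\prod_e\Pr(\omega_e)\prod_x\Pr(p_x)^{1-\deg x},$$
where degrees are taken in the subtree and $\Pr(p_x)$ refers to the side of $x$. The law therefore does not depend on the starting node, and it is invariant under type-preserving automorphisms.

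**Active components are finite.** Fix a candidate $v$, and call $x$ active if $v$ is active for $p_x$. Say that an edge $e$ is *owned* by its endpoint on side $\varphi_{\omega_e}(v)$. By (2), a step from an active node follows an edge that the node does not own with conditional probability at most $\delta$.

Fix a path with $t$ edges and one of its $2^t$ ownership patterns. In one of the two directions of travel, at least $t/2$ steps are of this kind. Generating the profiles in that direction, and summing over patterns, shows that the path is entirely active with probability at most $2^t\delta^{t/2}$.

At most $N^t$ such paths leave a given node, and $(2N\sqrt\delta)^t=2^{-t}\to0$. Hence, almost surely, all active components are finite for every $v$.

Give the nodes independent uniform marks in $[0,1]$, and root each component at its node of least mark. The construction in Lemma D.2 now supplies a map $h_{x,v}$ whenever $v$ is active for $p_x$.

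**The inputs.** Let $\chi(a):=\min\{1,3a,3(1-a)\}$ on $[0,1]$. For a node $x$ and a point $z\in U_x$, define $\mathcal I_x(z)$ by
$$m_v:=\chi\big(p_x(v)/k\big)\,h_{x,v}(z),\qquad u_v:=K\big(1-3p_x(v)/k\big)_+ .$$
If $v$ is inactive, the factor $\chi$ vanishes and we set $m_v=0$. The radii are nonincreasing, and these inputs have three properties.

i) *Accuracy.* If $p_x(v)\le2k/3$, then $|m_v-y_x|\le(1-\chi)K+14=u_v+14$. Some such $v$ has $u_v=0$, because $p_x$ is surjective. Take $\theta^\star=y_x$, with $b_v=14$ for these indices and $b_v$ sufficiently large afterwards. Then $R^\star\le14$, so $|A(\mathcal I_x(z))-y_x|\le14\alpha$.

ii) *Stability within a node.* The map $z\mapsto\mathcal I_x(z)$ is 28-Lipschitz.

iii) *Stability across an edge.* Let $x,x'$ be adjacent and $z\in U_x\cap U_{x'}$. The factors $\chi$ differ by at most $6/k$. The vectors $h_{x,v}(z)$ and $h_{x',v}(z)$ have length at most $2K$ when defined, and they coincide when both are defined. Each center thus moves by at most $12K/k$, and each radius by at most $6K/k$. Hence $\|\mathcal I_x(z)-\mathcal I_{x'}(z)\|_{\rm blk}\le24K/k$.

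**Averaging.** The construction commutes with type-preserving automorphisms. Therefore
$$g_{s,i}(z):=\mathbb E\,A(\mathcal I_x(z)),\qquad z\in U_i,$$
is the same for all nodes $x$ of type $(s,i)$. By i) and ii), $g_{s,i}$ stays within $14\alpha$ of $y_i$ and is $28L$-Lipschitz.

Every pair of types $(0,i)$ and $(1,i')$ occurs on an edge, so iii) gives $|g_{0,i}-g_{1,i'}|\le24KL/k$ on $U_i\cap U_{i'}$. Comparing through $g_{1,i}$, we obtain $|g_{0,i}-g_{0,i'}|\le48KL/k$ on that set.

Lemma D.1, applied to the maps $g_{0,i}$, yields
$$28L\sqrt{\frac{\pi}{2d}}+\frac{480KL}{k}\ge\frac12 .$$
Hence $L\ge c\min\{\sqrt d,\,k/\alpha\}$, and (7) proves the lower bound. The assertion for $\ell_2$ follows by restricting to dimension $4^\tau$ and combining with Theorem 4.1. □
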